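\documentclass[11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\imp}{\trianglerighteq}
\newcommand{\ges}{\ge^{*}}

\title{Exits and Hidden States: A Behavioral Foundation for Stopping Problems and Bandits with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Someone who works on a project usually learns things about it that an analyst cannot see. This paper characterizes stopping problems and bandits whose states are hidden in this way. The primitive is a preference over finite schedules built from utility payoffs, objective lotteries, steps with observable outcomes, and exits at which the decision maker may quit. Given standard axioms on payoffs and time, four axioms on exits are necessary and sufficient for optimal stopping on a subjective state space with a monotone, cash-additive continuation aggregator. The central axiom is the two-term case of Spitzer's combinatorial identity. Indifference to the timing of lotteries makes the model Bayesian, and its whole hierarchy of forecasts is then identified. In the Bayesian case, one further axiom characterizes bandits with independent arms that drift deterministically while unattended, and a second characterizes rested bandits. For a rested bandit, the ranking of projects by Gittins index already identifies every arm.
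\end{abstract}

\section{Introduction}

A researcher spends an afternoon on a draft. An observer can record the hours and count the new pages. He cannot record that she now doubts the main lemma, or that she has thought of a check which will settle the doubt tomorrow. A parent helps with homework and comes away with a sense of how the term is going. A homeowner opens a wall and forms a view of how bad the leak is. These impressions decide what receives attention next. They are the state of the project, and no contract can be written on them.

\citet{CU} ask which refutable restrictions on behavior make a dynamic choice problem a bandit. They propose to start from preferences over contingent schedules for one strand of responsibility, and they obtain a recursive representation with a general continuation aggregator. Two parts of the bandit are still supplied by the analyst. The first is the state space, which is known and on which schedules are written. The second is the product structure, since unattended strands stay frozen by definition. This paper derives both from preferences, and the conditions are necessary as well as sufficient.

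Schedules that leave no decisions to be made cannot reveal private information, because they offer no way to use it. I therefore allow the one decision that a stopping problem contains. An \emph{exit} is a place in a schedule where the decision maker may either quit or go on. Payoffs are measured in utility, and the analyst may use objective lotteries and may put exits wherever he likes. He never offers a choice between two continuations.

The first theorem gives the exact content of optimal stopping when states are hidden. Besides standard restrictions on payoffs and time there are four axioms. Two say that exits do no harm and that pointless exits do no good. The other two concern a person who agrees to a coin toss between two continuations and may receive a second chance to quit after the toss. A second chance on an evidently better branch is worthless, and second chances on the two branches have additive value. The axioms hold if and only if she stops optimally on some subjective state space, using a monotone, cash-additive aggregator. Expected-utility, max--min, variational and Choquet aggregators are all covered. When finitely many states suffice, the smallest state space is unique.

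The usual construction of subjective states does not apply here. It relies on the fact that values of menus are closed under maxima, which is false for values of stopping problems, even approximately. The proof instead differentiates the second-chance identity. This splits any valuation into a part on which the decision maker goes on and a part on which she quits. The valuations that cannot be split are hidden states.

The second theorem adds indifference to whether a lottery is drawn before or after a step. The aggregators then become transition kernels. Preferences identify what she expects to observe, what she expects to believe afterwards, what she expects to believe about her later learning, and so on through every order.

The third theorem obtains the bandit within this Bayesian class. Up to that point, work on any strand may change anything. Suppose now that she is indifferent between deciding on one strand after a period spent on anything else and deciding on it before a period of waiting. This holds exactly when the hidden state can be factored into independent arms, each drifting deterministically while unattended. That is a foundation for a class of restless bandits, an extension that Chen and Urgun leave open. If waiting also does nothing except discount, the arms are rested. The Gittins rule is then optimal in the represented model, and the priority ranking of projects is enough to recover the arms.

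After a review of related work, Section~\ref{sec:model} describes the domain. Sections~\ref{sec:stop}, \ref{sec:eu} and~\ref{sec:bandit} present the three theorems. Section~\ref{sec:special} treats finite state spaces and gives three examples that mark the limits of the results. Section~\ref{sec:end} concludes, and the proofs are in the appendix.

\subsection{Literature}

Deriving states from a preference for flexibility is due to \citet{Kreps} and \citet{DLR}. Dynamic versions recover subjective decision trees, filtrations, Markov taste processes and controlled information \citep{Takeoka,DLST,KS,DKS}. \citet{Hyogo}, \citet{PTT} and \citet{Cooke} let learning depend on what is tried. These papers are the closest antecedents, and I follow them in treating a state as a possible future preference. All of them use menus. The contributions here are a characterization that uses only decisions to stop, and the derivation of the bandit's product structure.

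Other work studies unobserved information through different data. \citet{dOL} characterize the action sequences that some flow of information can rationalize, and \citet{PK} give revealed-preference tests of Bayesian stopping. \citet{PT} show that preferences over exploration strategies identify correlations between arms only partially. \citet{Haskell} constructs a minimal state for recursive preferences from observed histories. The forecast hierarchy used below is a version of the adapted distribution of \citet{HK} and is related to probabilistic bisimulation \citep{LS}.

The index theorem invoked in Section~\ref{sec:bandit} is classical \citep{GJ,Gittins,Mandelbaum}, and restless bandits were introduced by \citet{Whittle}. I claim index optimality only for Bayesian rested bandits. It is known to fail under max--min evaluation \citep{CG,CT}, and Section~\ref{sec:fail} shows that the general optimality claim of \citet{CU} fails for the same reason.

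On the mathematical side, the first theorem resembles the representation of vector lattices by \citet{Kakutani}, with the difference that schedules can be neither subtracted nor maximized against each other. The identity behind the fourth exit axiom is the two-term case of the combinatorial lemma of \citet{Spitzer}. Showing that extreme points are homomorphisms follows the pattern of Choquet's proof of Bernstein's theorem \citep{Phelps}. The obstacle to imitating menus parallels the result of \citet{Bakaev} that monotone ReLU networks cannot approximate a maximum.

\section{A Model of Schedules with Exits}\label{sec:model}

There are activities $i=0,1,\dots,N$, each taking one period. Activity $j\ge1$ is work on strand $j$ and produces an observable outcome in a finite nonempty set $S_j$. Activity $0$ is waiting, and $S_0$ is a singleton. Outcomes need not be Markov and need not exhaust what the decision maker learns.

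\begin{definition}[Schedule]
Schedules are built in finitely many stages. A schedule is an expression
\[
a=c+\sum_{k=1}^m\alpha_kn_k,\qquad c\in\R,\quad m\ge0,\quad \alpha_k\ge0,\quad |a|:=\sum_k\alpha_k\le1,
\]
in which each node $n_k$ is either a \emph{step} $\Gamma_i(\mathbf b)$, with $\mathbf b=(b^s)_{s\in S_i}$, or an \emph{exit} $\ex b$. Here $b$ and the $b^s$ are schedules built earlier.
\end{definition}

The decision maker receives $c$. An objective lottery then selects node $n_k$ with probability $\alpha_k$ and ends the schedule with the remaining probability. At $\Gamma_i(\mathbf b)$ she spends a period on activity $i$ and, after outcome $s$, faces $b^s$. At $\ex b$ she either ends the schedule or proceeds to $b$. Only steps take time.

The set $\A$ of schedules is a convex subset of the vector space $\W$ whose basis consists of the constant $1$ and all nodes. Thus compound lotteries are reduced, and a lottery over immediate payoffs is identified with its mean. This is the sense in which payoffs are in von Neumann--Morgenstern utility. I take that scale as given. Write $\Gamma_i(a)$ when $a$ follows every outcome, and $\mathbf b+c$ for $(b^s+c)_s$. The primitive is a relation $\succeq$ on $\A$.

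\subsection{Substitution and improvement}

A \emph{context} is a schedule with one blank. Formally, it is a finite composition of maps of the forms
\[
a\mapsto\alpha a+b\quad(0\le\alpha\le1,\ |b|\le1-\alpha),\qquad a\mapsto\ex a,\qquad a\mapsto\Gamma_i(a,\mathbf b^{-s}),
\]
where the last map places $a$ after outcome $s$. Schedules $a$ and $b$ are \emph{interchangeable}, written $a\approx b$, if $C(a)\sim C(b)$ for every context $C$.

Two further notions can be checked by reading the schedules. First, $a$ \emph{improves on} $b$, written $a\imp b$, if for some context $C$, schedule $e$ and $c\ge0$ the pair $(a,b)$ is one of
\[
\bigl(C(\ex e),C(e)\bigr),\qquad\bigl(C(\ex e),C(0)\bigr),\qquad\bigl(C(e+c),C(e)\bigr).
\]
So $b$ results from $a$ by settling one decision in advance or by lowering one payoff. Second, $a=c+\sum_k\alpha_kn_k$ is \emph{safe} if $c\ge0$ and each node with positive weight is an exit or a step whose continuations are all safe. A safe schedule imposes no loss before its next exit.

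\section{Hidden-State Stopping Preferences}\label{sec:stop}

The first group of axioms fixes the treatment of lotteries and of time.

\begin{assumption}[Payoff and time axioms T]\leavevmode
\begin{enumerate}[label=\textup{T\arabic*.},leftmargin=1.25cm]
\item \emph{Objective lotteries.} The relation $\succeq$ is a weak order satisfying mixture independence and mixture continuity, and $1\succ0$.
\item \emph{Impatience and null steps.} $1\succ\Gamma_0(1)\succ0$, and $\Gamma_i(0)\approx0$ for every $i$.
\item \emph{Common tails.} For $c,c'\in\R$, if $\Gamma_0(c)\sim c'$, then $\Gamma_i(\mathbf b+c)\approx c'+\Gamma_i(\mathbf b)$ for all $i$ and $\mathbf b$.
\end{enumerate}
\end{assumption}

T1 concerns only a lottery drawn at the outset. T2 says that the payoffs written in a schedule are all the payoffs there are, and that delay reduces them. T3 adapts the common-tail axiom of \citet{CU}.

The second group concerns exits. Write
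\[
[a,b]:=\ex{\tfrac12a+\tfrac12b}
\]
for the option to accept a fair coin toss between $a$ and $b$. In $[\ex a,b]$ she has a second chance to quit if the coin selects $a$.

\begin{assumption}[Exit axioms E] For all $a,b\in\A$ and $\alpha\in[0,1]$:
\begin{enumerate}[label=\textup{E\arabic*.},leftmargin=1.25cm]
\item \emph{Flexibility.} If $a\imp b$, then $a\succeq b$.
\item \emph{Idle exits.} If $a$ is safe, then $\ex a\approx a$. For every $a$, $\ex{\alpha a}\approx\alpha\ex a$, and either $\ex a\sim a$ or $\ex a\sim0$.
\item \emph{Better branch.} If $a\imp b$, then $[a,\ex b]\approx[\ex a,\ex b]$.
\item \emph{Additive second chances.} $\tfrac12[\ex a,b]+\tfrac12[a,\ex b]\approx\tfrac12[a,b]+\tfrac12[\ex a,\ex b]$.
\end{enumerate}
\end{assumption}

E1 excludes a demand for commitment. E2 lists three cases in which flexibility has no use: nothing can be lost before the next exit, a lottery can only cancel the schedule, or the decision must be made at once.

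E3 is a restriction on what she expects of herself. If she would reject the better branch, she would reject the worse one too, and so she could as well decline the toss. E4 rests on the fact that only the coin is observed between her two decisions. If both branches are worth taking, she uses neither second chance. If neither is, she declines the toss. Otherwise only one second chance matters. The two never interact.

\begin{definition}[Hidden-state model]
A model consists of a set $Z$, an initial state $z^0\in Z$, a discount factor $\beta\in(0,1)$, and aggregators $\rho_i^z$, for each activity $i$ and $z\in Z$. Each $\rho_i^z$ is a monotone real functional on bounded functions on $S_i\times Z$, with $\rho_i^z(0)=0$ and $\rho_i^z(v+c)=\rho_i^z(v)+c$. Values $V_a:Z\to\R$ are defined by
\begin{equation}\label{eq:rec}
V_{c+\sum\alpha_kn_k}=c+\sum_k\alpha_kV_{n_k},\qquad
V_{\ex b}=V_b^+,\qquad
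V_{\Gamma_i(\mathbf b)}(z)=\beta\rho_i^z\bigl((s,y)\mapsto V_{b^s}(y)\bigr),
\end{equation}
where $v^+=\max\{v,0\}$. The model represents $\succeq$ if $a\mapsto V_a(z^0)$ does.
\end{definition}

The decision maker sees the state and the analyst does not. One model must explain her ranking of all schedules.

\begin{theorem}[Hidden-state stopping representation]\label{thm:stop}
A preference on $\A$ satisfies T and E if and only if it is represented by a hidden-state model.
\end{theorem}

Thus every restriction shared by these models, for any private information and any number of nested decisions, follows from T and the four exit axioms.

To see the idea of the proof, call a linear functional on schedules a valuation if it respects interchangeability and improvements and assigns the value $1$ to the payoff $1$. Valuations form a compact convex set. Fix a valuation $L$ and a schedule $a$. Add a small amount of $b$ behind the exit in $\ex a$, and let $D(b)$ be the marginal value of doing so. If $L$ were an average over states, $D$ would be the part of the average coming from states in which she goes on with $a$. The difficulty is to show, with no states in hand, that the remainder $L-D$ also respects improvements. Differentiating E4 shows that $(L-D)(\ex b)$ is convex in $b$, and E3 turns this convexity into monotonicity. An extreme valuation cannot be split, so it must satisfy $L(\ex a)=L(a)^+$. Valuations with this property serve as the states.

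\section{Lottery Timing and Subjective Transitions}\label{sec:eu}

A model is \emph{Bayesian} if $Z$ is a standard Borel space and there are Markov kernels $p_i$ from $Z$ to $S_i\times Z$ with $\rho_i^z(v)=\int v\,dp_i(\cdot\mid z)$ for bounded Borel $v$.\footnote{Only Borel functions then occur in \eqref{eq:rec}. On other functions one may use the upper integral.} The corresponding axiom is a form of the reversal of order in \citet{AA}.

\begin{assumption}[EU: lottery timing]
For all $i$, $\mathbf a$, $\mathbf b$ and $\alpha\in[0,1]$,
\[
\Gamma_i\bigl(\alpha\mathbf a+(1-\alpha)\mathbf b\bigr)\approx\alpha\Gamma_i(\mathbf a)+(1-\alpha)\Gamma_i(\mathbf b).
\]
\end{assumption}

Hidden states can always be renamed or duplicated, so uniqueness has to be stated without labels. Let $H_0$ be a point and let $H_{n+1}=\prod_i\Delta(S_i\times H_n)$. With weak topologies these are compact metrizable spaces. In a Bayesian model, let $\zeta_0:Z\to H_0$ be constant and put
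\[
\zeta_{n+1}(z)=\Bigl(\text{law of }\bigl(s,\zeta_n(y)\bigr)\text{ under }p_i(ds,dy\mid z)\Bigr)_{i=0}^N.
\]
Thus $\zeta_1$ forecasts the next outcome of each activity, $\zeta_2$ forecasts that outcome jointly with the next forecast, and so on. The \emph{forecast hierarchy} of the model is $(\zeta_n(z^0))_{n\ge0}$.

\begin{theorem}[Bayesian representation and identification]\label{thm:eu}
A preference satisfies T, E and EU if and only if it is represented by a Bayesian model. The state space can be taken compact metric and the kernels weakly continuous. Two Bayesian models represent the same preference if and only if they have the same discount factor and the same forecast hierarchy.
\end{theorem}

Exits are essential to identification. Let $\beta=1/2$, and let the outcomes of a strand be independent, with success and failure equally likely. One person learns nothing else. Another privately learns, at each step, the outcome of the following step. They agree on every schedule without exits. Now offer a free first step, an optional second step costing $1$, and, if the second succeeds, a third step paying $4$. The first person values the offer at $0$ and the second at $1/4$.

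\section{Bandit Structure and the Index}\label{sec:bandit}

A Bayesian model may have strands that are correlated, that help or hinder each other, or that send news while unattended. A bandit is much more special.

\begin{definition}[Drifting and rested bandits]
A Bayesian model is a \emph{drifting bandit} if $Z=\prod_{j=1}^NZ_j$, with each $Z_j$ standard Borel, and there are kernels $q_j$ from $Z_j$ to $S_j\times Z_j$ and Borel maps $\delta_j:Z_j\to Z_j$ that generate the transitions as follows. Activity $j\ge1$ draws its outcome and the new $j$th coordinate from $q_j(\cdot\mid z_j)$. Under every activity $i\ne j$, including waiting, coordinate $j$ moves to $\delta_j(z_j)$. The bandit is \emph{rested} if every $\delta_j$ is the identity.
\end{definition}

Drifting bandits are the restless bandits with deterministic passive transitions. They include depreciation, approaching deadlines, and beliefs that grow stale. Arm $j$ is itself a Bayesian model with activities $0$ and $j$, so it has a forecast hierarchy. Let $\A_j$ be the set of schedules that use only these two activities.

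\begin{assumption}[Bandit axioms B] For every $j\ge1$ and $a\in\A_j$:
\begin{enumerate}[label=\textup{B\arabic*.},leftmargin=1.25cm]
\item \emph{No news.} $\Gamma_i(\ex a)\approx\ex{\Gamma_0(a)}$ for every activity $i\ne j$.
\item \emph{Pure delay.} If $\Gamma_0(1)\sim\alpha$ for $\alpha\in[0,1]$, then $\Gamma_0(a)\approx\alpha a$.
\end{enumerate}
\end{assumption}

On the left of B1 she spends a period away from strand $j$ and then decides whether to take it up. On the right she must decide first and then wait. Indifference means that time spent elsewhere neither informs the decision nor affects the strand differently from waiting. B2 says that delay shrinks the strand by the same factor as it shrinks a sure payoff.

\begin{theorem}[Bandit representation]\label{thm:bandit}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item A preference satisfies T, E, EU and B1 if and only if it is represented by a drifting bandit.
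\item It satisfies B2 as well if and only if it is represented by a rested bandit.
\end{enumerate}
In both cases the discount factor and the forecast hierarchy of each arm are unique.
\end{theorem}

Independence of the arms needs no axiom of its own. The state of arm $j$ is defined as the decision maker's current valuation of $\A_j$. That valuation determines the law of its own successor when strand $j$ is advanced, and B1 makes the successor deterministic otherwise.

To discuss priorities, consider schedules that can be interrupted between any two steps. A \emph{project} on strand $j$ is a schedule $A=c+\Gamma_j(\mathbf b)$ in which each $b^s$ is a possibly empty sum $\sum_k\alpha_k\ex{A_k}$ of exits leading to projects on $j$. Each step of a project carries one payoff. Let $A^\lambda$ be the project with every such payoff lowered by $\lambda$. In a rested bandit, the \emph{index} $\Lambda(A,z_j)$ is the unique $\lambda$ with $V_{A^\lambda}(z_j)=0$. At the initial state it can be elicited directly, as the solution of $A^\lambda\sim0$.

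In the \emph{calendar problem} she holds one project on each strand. Each period she advances one unfinished project or waits at payoff zero. Projects that she sets aside remain available, and she maximizes expected discounted payoff in the represented model.

\begin{corollary}[Priorities]\label{cor:index}
Suppose T, E, EU, B1 and B2 hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In the calendar problem it is optimal to advance an unfinished project with the highest current index when that index is positive, and to wait otherwise.
\item The ranking of all projects by their initial indices determines $\succeq$ among preferences satisfying these axioms. It therefore determines $\beta$ and the forecast hierarchy of every arm.
\end{enumerate}
\end{corollary}

Part (i) is the Gittins theorem applied to the derived arms. Part (ii) shows that identification does not use uninterruptible stretches or second chances. It is enough to know which project she would take up first.

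\section{Special Cases and Limits}\label{sec:special}

\subsection{Finitely many states}

Applications usually assume a finite state space. That assumption has an exact behavioral counterpart, with or without EU.

\begin{proposition}[Counting hidden states]\label{prop:finite}
Assume T and E, and let $d\ge1$. There is a representation with at most $d$ states if and only if, for all schedules $a_0,\dots,a_{d+1}$, there are probability vectors $\pi\ne\pi'$ with $\sum_k\pi_ka_k\approx\sum_k\pi'_ka_k$. If a finite representation exists, any two with the least number of states are related by a bijection that preserves the initial state and every $V_a$.
\end{proposition}

The aggregators of two such models consequently agree on every continuation that a schedule can generate.

\subsection{Exits cannot imitate menus}

The next two examples have one strand with two outcomes, and waiting leaves the state unchanged. At a state labeled $q\in\{0,\frac14,\frac12,\frac34,1\}$, a step succeeds with probability $q$ and leads to state $\frac12$. The value of such a step is affine in $q$. Sums and positive parts preserve convexity, so every $V_a$ is convex in $q$.

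Add four states $(k,l)\in\{0,1\}^2$, at which the two outcomes are equally likely. After a success the next state is $\frac12$ if $k=0$, and is equally likely to be $0$ or $1$ if $k=1$. After a failure the same holds with $l$ in place of $k$. By convexity, the value of a step on the strand is increasing and additively separable in $(k,l)$. Nonnegative combinations and positive parts preserve the class of increasing supermodular functions, so every $V_a$ lies in that class. An optional even bet offered after a success has value $k$ for suitable stakes, and the same bet offered after a failure has value $l$. A menu of these two schedules would have value $\max\{k,l\}$. This is at uniform distance at least $1/4$ from every supermodular function.

\subsection{The role of the better-branch axiom}

One might expect E1, which applies in every context, to make E3 redundant. It does not. An exit can isolate the states in which a continuation is good, but it need not be able to isolate those in which it is bad.

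\begin{proposition}\label{prop:e3}
There is a preference that satisfies T, EU, E1, E2 and E4 and has no hidden-state representation.
\end{proposition}

I do not know whether E4 is likewise independent of the other axioms.

\subsection{Nonlinear aggregators and the index}\label{sec:fail}

Corollary~\ref{cor:index}(i) does not extend to all the aggregators of Theorem~\ref{thm:stop}, even with observed states and rested arms. Let $\beta=1/2$. Arm 2 pays $13$ once and then $0$. Arm 1 pays $0$ and then enters one of two branches, evaluated by their minimum. One branch pays $42$ once and then $0$, and the other pays $24$ forever. The initial index of arm 1 solves
\[
\lambda=\tfrac12\min\{42-\lambda,\ 2(24-\lambda)\},
\]
so it is $12$. The index rule therefore starts with arm 2 and obtains $13+\frac14\min\{42,48\}=23.5$. Starting with arm 1 obtains $\frac12\min\{48.5,48\}=24$. This is an instance of the failure found by \citet{CG}. It contradicts the optimality statement in Theorem~2 of \citet{CU}, which is not used here.

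\section{Conclusion}\label{sec:end}

Preferences over schedules with exits contain enough information to construct a stopping problem whose states the analyst never sees. Under indifference to lottery timing they identify its law of motion, up to the forecast hierarchy. Two comparisons involving delay then determine whether the decision maker faces a drifting bandit, a rested bandit, or neither.

Three extensions remain open. The characterization uses uninterruptible stretches and second chances, and one would like axioms stated on projects alone. Unattended arms may drift here but may not receive random news. Finally, the product structure has been derived only for Bayesian models.

\appendix
\section{Proof of the Hidden-State Stopping Representation}\label{app:stop}

\subsection*{Necessity}

In any model, contexts preserve pointwise inequalities between values. Hence $V_a=V_b$ implies $a\approx b$, and $a\imp b$ implies $V_a\ge V_b$. Safe schedules have nonnegative values. Together with \eqref{eq:rec}, these facts give T, E1 and E2. Axioms E3 and E4 follow from
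\[
(v+w^+)^+=v^++w^+\ \text{ if }v\ge w,\qquad (v^++w)^++(v+w^+)^+=(v+w)^++v^++w^+,
\]
which are checked by considering the signs of the real numbers $v$ and $w$.

\subsection*{Preliminaries for sufficiency}

Assume T and E. By the mixture-space theorem \citep{HM}, $\succeq$ has an affine representation $U$, unique once $U(0)=0$ and $U(1)=1$. It extends linearly to $\W$. The function $c\mapsto U(\Gamma_0(c))$ is additive by T3 and monotone by E1. It therefore equals $\beta c$, with $\beta\in(0,1)$ by T2. Thus
\begin{equation}\label{eq:cash}
\Gamma_i(\mathbf b+c)\approx\beta c+\Gamma_i(\mathbf b),\qquad\Gamma_i(c)\approx\beta c.
\end{equation}
Let $\ges$ be the transitive closure of the union of $\imp$ and $\approx$. It is preserved by contexts and implies $\succeq$. Hence $a\ges b\ges a$ implies $a\approx b$.

\begin{lemma}\label{lem:bound}
For each $a\in\A$ and all large $K$,
\[
K\ges a\ges-K,\qquad\ex{a+K}\approx a+K,\qquad\ex{a-K}\approx0.
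\]
Also $\ex c\approx c^+$ for every $c\in\R$.
\end{lemma}

\begin{proof}
We first show by induction that $a+K$ is interchangeable with a safe schedule for all large $K$. Exits are safe. For a step, choose $K$ and safe $e^s$ with $b^s+K\approx e^s$ for all $s$. Then $\Gamma_i(\mathbf b)\approx-\beta K+\Gamma_i(\mathbf e)$ by \eqref{eq:cash}. Replacing the nodes of $a$ one at a time proves the claim. By E2, $a+K\approx\ex{a+K}\imp0$, and so $a\ges-K$.

The upper bound also follows by induction, replacing one node at a time. If $K\ge0$ and $K\ges b$, then $K\approx\ex K\ges\ex b$. If $K\ge0$ and $K\ges b^s$ for all $s$, then $K\imp\beta K\approx\Gamma_i(K)\ges\Gamma_i(\mathbf b)$.

Finally, $0\ges e$ implies $0\approx\ex0\ges\ex e\imp0$, and hence $\ex e\approx0$. This applies to $e=a-K$ and to negative constants. Nonnegative constants are safe.
\end{proof}

It is convenient to remove the bound on total probability. For $x,y\in\W$ with nonnegative node coefficients, write $x\equiv y$ if $\varepsilon x\approx\varepsilon y$ for all small $\varepsilon>0$. Since $\approx$ is preserved by the contexts $a\mapsto\alpha a+b$, this equivalence relation contains $\approx$ and is compatible with sums and nonnegative multiples. Let $\Phi$ be the quotient. Define
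\[
Px:=\varepsilon^{-1}\ex{\varepsilon x}\qquad\text{for any }\varepsilon>0\text{ with }\varepsilon x\in\A.
\]
By the second clause of E2, $P$ is a well-defined, positively homogeneous map on $\Phi$.

For $x,y\in\Phi$, write $x\imp y$ if $x=ta$ and $y=tb$ for some $t>0$ and schedules $a\imp b$. This relation is preserved by positive multiples, by adding a common element, and by $P$. We have $Px\imp x$ and $Px\imp0$. By E2 and Lemma~\ref{lem:bound}, for each $x$ there is $K_x>0$ such that
\begin{equation}\label{eq:idle}
P(Px+Py)=Px+Py,\quad Pc=c^+,\quad P(x+K)=x+K,\quad P(x-K)=0\quad(K\ge K_x).
\end{equation}
In particular $PPx=Px$. Axioms E3 and E4 become
\begin{align}
&P(x+Py)=Px+Py\quad\text{if }x\imp y,\label{eq:better}\\
&P(Px+y)+P(x+Py)=P(x+y)+Px+Py.\label{eq:spitzer}
\end{align}

Call $M:\Phi\to\R$ \emph{linear} if it is additive and positively homogeneous. Equivalently, $M$ comes from a linear functional on $\W$ that agrees on interchangeable schedules. Call it \emph{monotone} if $x\imp y$ implies $M(x)\ge M(y)$. By \eqref{eq:idle}, $x+K_x\imp0\imp x-K_x$. So a monotone linear $M$ satisfies
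\begin{equation}\label{eq:Mbound}
|M(x)|\le K_xM(1).
\end{equation}
Let $\K$ be the set of monotone linear $L$ with $L(1)=1$. It is convex, and by \eqref{eq:Mbound} it is compact under pointwise convergence. Define the closed subset
\[
X:=\{\chi\in\K:\ \chi(Px)=\chi(x)^+\text{ for all }x\in\Phi\}.
\]
By E1 and the last clause of E2, $U\in X$.

\subsection*{Extreme valuations are states}

\begin{lemma}\label{lem:mono}
If $M$ is linear and $g:=M\circ P$ is subadditive, then $M$ is monotone.
\end{lemma}

\begin{proof}
Let $x\imp y$ and $\varepsilon>0$. Applying $M$ to \eqref{eq:spitzer} for the pair $(y,-\varepsilon)$ gives $g(Py-\varepsilon)=g(y-\varepsilon)$. Also $g(Py)=g(y)$. Put $w=x+Py$, so that $g(w)=g(x)+g(y)$ by \eqref{eq:better}. Subadditivity gives
\[
2g(x)+2g(y)=g(2w)\le g(w+\varepsilon)+g(w-\varepsilon)\le g(x+\varepsilon)+g(y)+g(x)+g(y-\varepsilon).
\]
Hence $g(y)-g(y-\varepsilon)\le g(x+\varepsilon)-g(x)$. Apply this to the pairs $x+k\varepsilon\imp y+k\varepsilon$ and sum over $k=-n,\dots,n$:
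\[
g(y+n\varepsilon)-g(y-(n+1)\varepsilon)\le g(x+(n+1)\varepsilon)-g(x-n\varepsilon).
\]
For large $n$, \eqref{eq:idle} reduces this to $M(y)\le M(x)+\varepsilon M(1)$. Let $\varepsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:extreme}
Every extreme point of $\K$ belongs to $X$.
\end{lemma}

\begin{proof}
Fix $L\in\K$ and $x\in\Phi$. We construct a linear $D$ such that $D$ and $L-D$ are monotone and $D(x)=L(Px)$.

The function $h=L\circ P$ is positively homogeneous and monotone. It is subadditive, because
\[
h(y+y')\le h(Py+y')\le h(Py+Py')=h(y)+h(y').
\]
Next, for all $w,y\in\Phi$ and $t>0$,
\begin{equation}\label{eq:lip}
|h(w+ty)-h(w)|\le tK_y.
\end{equation}
The upper bound follows from subadditivity and $h(y)\le h(y-K_y)+h(K_y)=K_y$. For the lower bound, $y+K_y\imp0$ gives $h(w)\le h(w+ty+tK_y)\le h(w+ty)+tK_y$.

By convexity, the directional derivative
\[
h'(w;y):=\lim_{t\downarrow0}\frac{h(w+ty)-h(w)}t
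\]
exists. It lies in $[-K_y,K_y]$, and it is positively homogeneous, subadditive and monotone in $y$. Apply $L$ to \eqref{eq:spitzer} for the pair $(w,ty)$, subtract $h(Pw)+h(w)=2h(w)$, divide by $t$, and let $t\downarrow0$. The result is
\begin{equation}\label{eq:diff}
h'(Pw;y)+h'(w;Py)=h'(w;y)+L(Py).
\end{equation}

The derivative at $x$ need not be additive, so we perturb $x$. Take a finite set $F=\{y_1,\dots,y_m\}\subset\Phi$ and $\eta>0$. The convex function $t\mapsto h(x+\sum_kt_ky_k)$ on $(0,\infty)^m$ is differentiable almost everywhere. Choose a point of differentiability with $\sum_kt_kK_{y_k}<\eta$, and let $w=w_{F,\eta}=x+\sum_kt_ky_k$. Then
\[
h'(w;y+y')=h'(w;y)+h'(w;y')\qquad\text{for }y,y'\in F.
\]
Moreover, by \eqref{eq:lip}, homogeneity and subadditivity,
\[
h(x)-\eta\le h(w)=h'(w;w)\le h'(w;x)+\eta\le h(x)+\eta.
\]

Direct the pairs $(F,\eta)$ by increasing $F$ and decreasing $\eta$. The net
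\[
\bigl(h'(w_{F,\eta};\cdot),\ h'(Pw_{F,\eta};\cdot)\bigr)
\]
lies in the compact space $\prod_{y\in\Phi}[-K_y,K_y]^2$, so it has a cluster point $(D,Q)$. By the preceding paragraphs, $D$ is linear and monotone, $D(x)=h(x)$, and $Q$ is subadditive. Equation \eqref{eq:diff} gives
\[
(L-D)(Py)=Q(y)-D(y)\qquad\text{for all }y.
\]
The right side is subadditive in $y$. By Lemma~\ref{lem:mono}, $L-D$ is monotone.

Now let $L$ be extreme and put $\theta=D(1)\in[0,1]$. If $\theta\in\{0,1\}$, then \eqref{eq:Mbound} gives $D=\theta L$. Otherwise $L$ is a proper convex combination of $D/\theta$ and $(L-D)/(1-\theta)$, both in $\K$, and again $D=\theta L$. Thus $L(Px)=\theta L(x)\le L(x)^+$. The reverse inequality holds because $Px\imp x$ and $Px\imp0$.
\end{proof}

By the Krein--Milman theorem, $\K$ is therefore the closed convex hull of $X$.

\subsection*{Construction of the aggregators}

\begin{lemma}\label{lem:complete}
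If $\chi(a)\ge\chi(b)$ for all $\chi\in X$, then $a+\varepsilon\ges b$ for every $\varepsilon>0$.
\end{lemma}

\begin{proof}
Let $\mathcal N\subset\W$ be the convex cone generated by the differences $e-e'$ with $e\ges e'$. It contains $1$. Put $\gamma(v)=\inf\{c\in\R:c-v\in\mathcal N\}$. Lemma~\ref{lem:bound} gives $\gamma<\infty$, and $\gamma\ge U$ because $U$ is nonnegative on $\mathcal N$. So $\gamma$ is a real sublinear function on $\W$. By Hahn--Banach there is a linear $L\le\gamma$ with $L(b-a)=\gamma(b-a)$. The inequality $L\le\gamma$ forces $L\ge0$ on $\mathcal N$ and $L(1)=1$, so $L\in\K$. Since $\K$ is the closed convex hull of $X$, we get $\gamma(b-a)\le0$.

Put $\bar a=a+\varepsilon/2$. Then $\bar a-b\in\mathcal N$, which means that
\[
\bar a+w'=b+w,\qquad w=\sum_kt_ke_k,\quad w'=\sum_kt_ke_k',\quad t_k\ge0,\quad e_k\ges e_k'.
\]
It remains to cancel $w$ and $w'$ without leaving $\A$. Fix $m\ge\max\{1,\sum_kt_k\}$, and for $0\le r\le n$ define the schedules
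\[
u_r=\frac{(n-r)\bar a+rb+w'}{n+m}.
\]
For $r<n$ we can also write $u_r=\bigl((n-r-1)\bar a+(r+1)b+w\bigr)/(n+m)$. Replacing each $e_k$ by $e_k'$ in turn gives $u_r\ges u_{r+1}$. Hence, with $e=w'/m\in\A$ and $\eta=m/(n+m)$,
\[
(1-\eta)\bar a+\eta e\ges(1-\eta)b+\eta e.
\]
By Lemma~\ref{lem:bound} there is $K$, independent of $n$, with $\bar a+K\ges e\ges b-K$. Therefore $\bar a+\eta K\ges b-\eta K$. Choose $n$ so large that $2\eta K\le\varepsilon/2$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:stop}]
Take $Z=X$ and $z^0=U$. For $\chi\in X$ and bounded $v$ on $S_i\times X$, define
\[
\rho_i^\chi(v)=\sup_{\mathbf b\in\A^{S_i}}\Bigl\{\beta^{-1}\chi(\Gamma_i(\mathbf b))+\inf_{s\in S_i,\,\psi\in X}\bigl[v(s,\psi)-\psi(b^s)\bigr]\Bigr\}.
\]
This is monotone and cash additive. Suppose $v(s,\psi)=\psi(a^s)$ for some $\mathbf a$. Fix $\mathbf b$ and let $c$ be the infimum in the formula. By Lemma~\ref{lem:complete}, $a^s+\varepsilon\ges b^s+c$ for every $s$ and $\varepsilon>0$. Substituting one branch at a time and using \eqref{eq:cash},
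\[
\chi(\Gamma_i(\mathbf a))+\beta\varepsilon\ge\chi(\Gamma_i(\mathbf b))+\beta c.
\]
So the supremum is attained at $\mathbf b=\mathbf a$, and $\beta\rho_i^\chi(v)=\chi(\Gamma_i(\mathbf a))$. In particular $\rho_i^\chi(0)=0$, which makes $\rho_i^\chi$ finite on all bounded functions. Each $\chi\in X$ is linear and satisfies $\chi(\ex b)=\chi(b)^+$. Induction on schedules now gives $V_a(\chi)=\chi(a)$, and hence $V_a(z^0)=U(a)$.
\end{proof}

\section{Proof of the Bayesian Representation}\label{app:eu}

\begin{lemma}\label{lem:dense}
Let $Y$ be a compact Hausdorff space, and let $G\subseteq C(Y)$ be a convex cone that contains all constants and separates points. Then $\{g^+:g\in G\}$ has dense linear span in $C(Y)$.
\end{lemma}

\begin{proof}
For $g\in G$ we have $e^g=\int_{-\infty}^{\infty}(g-c)^+e^c\,dc$, with convergence in $C(Y)$. So $e^g$ lies in the closed span. The span of $\{e^g:g\in G\}$ is an algebra that contains $1$ and separates points. It is dense by Stone--Weierstrass.
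\end{proof}

In particular, the functions $\chi\mapsto\chi(a)$, $a\in\A$, have dense span in $C(X)$.

\begin{proof}[Proof of Theorem~\ref{thm:eu}]
EU is necessary because integration is linear. For sufficiency, start from the model on $X$ constructed above. Monotone cash-additive aggregators are nonexpansive in the sup norm. By induction, each $V_a$ is thus a uniform limit of values of schedules that use the same activities and have rational payoffs and probabilities. These countably many functions separate points, so $X$ is metrizable. The barycenters of probability measures on $X$ form a compact convex set containing $X$. They therefore exhaust $\K$.

Fix $i$ and $\chi\in X$. By EU and T2, the map $\mathbf b\mapsto\beta^{-1}\chi(\Gamma_i(\mathbf b))$ is affine and vanishes at $0$. It therefore equals $\sum_sM_s(b^s)$ for linear functionals $M_s$ on $\W$. Placing a schedule after outcome $s$ is a context, so each $M_s$ respects $\approx$ and is monotone. By \eqref{eq:cash}, $\sum_sM_s(1)=1$. By \eqref{eq:Mbound}, each $M_s$ is a nonnegative multiple of an element of $\K$. Hence there is a probability measure $p_i(\cdot\mid\chi)$ on $S_i\times X$ with
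\begin{equation}\label{eq:kernel}
\chi(\Gamma_i(\mathbf b))=\beta\int\psi(b^s)\,p_i(ds,d\psi\mid\chi)\qquad\text{for all }\mathbf b.
\end{equation}
The integrands have dense span in $C(S_i\times X)$, and the left side is continuous in $\chi$. So $p_i(\cdot\mid\chi)$ is unique and weakly continuous in $\chi$. These kernels define a Bayesian model with $V_a(\chi)=\chi(a)$.

For uniqueness, note first that every model representing $\succeq$ has $V_a(z^0)=U(a)$ and $\beta=U(\Gamma_0(1))$. Fix $\beta$, and say that $a$ has depth at most $n$ if no path through it contains more than $n$ steps. For such $a$ there is $f_a^n\in C(H_n)$ with $V_a=f_a^n\circ\zeta_n$ in every Bayesian model with discount factor $\beta$. Indeed, constants, sums and positive parts preserve this property, and for a step and $\mu=(\mu_i)_i\in H_{n+1}$ we can take
\begin{equation}\label{eq:universal}
f^{n+1}_{\Gamma_i(\mathbf b)}(\mu)=\beta\int f^n_{b^s}(\xi)\,\mu_i(ds,d\xi).
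\end{equation}
Equal discount factors and equal hierarchies therefore give equal preferences.

For the converse it suffices to show that the functions $f_a^n$ separate points of $H_n$. This is trivial for $n=0$. Suppose it holds for $n$. Their nonnegative multiples form a convex cone that contains the constants and is closed under positive parts. By Lemma~\ref{lem:dense}, they have dense span in $C(H_n)$. The functions in \eqref{eq:universal} then determine each $\mu_i$, so they separate points of $H_{n+1}$.
\end{proof}

\section{Proofs for the Bandit Representation and the Index}\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
In a drifting bandit, induction shows that $V_a$ depends only on $z_j$ when $a\in\A_j$. Both sides of B1 then have value $\beta V_a(\delta_j(z_j))^+$. If $\delta_j$ is the identity, then $V_{\Gamma_0(a)}=\beta V_a$, which gives B2.

Conversely, assume T, E, EU and B1, and use the model in \eqref{eq:kernel}. Let $r_j(\chi)$ be the restriction of $\chi$ to $\A_j$, and let $Z_j=r_j(X)$ with the topology of pointwise convergence. This space is compact. It is metrizable because the rational schedules in $\A_j$ separate its points.

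Fix $i\ne j$, $\chi\in X$ and $a\in\A_j$. Evaluate B1 for $a-c$ at $\chi$. By \eqref{eq:cash} and \eqref{eq:kernel},
\[
\int(\psi(a)-c)^+\,p_i(ds,d\psi\mid\chi)=\bigl(\beta^{-1}\chi(\Gamma_0(a))-c\bigr)^+\qquad\text{for all }c\in\R.
\]
Taking right derivatives in $c$ shows that $\psi(a)=\beta^{-1}\chi(\Gamma_0(a))$ almost surely. Countably many schedules determine $r_j(\psi)$, so $r_j(\psi)$ almost surely equals a single point of $Z_j$. Since $\Gamma_0(a)\in\A_j$, that point is $\delta_j(r_j(\chi))$, where
\[
\delta_j(z_j)(a):=\beta^{-1}z_j(\Gamma_0(a)).
\]
This defines a continuous map $\delta_j:Z_j\to Z_j$ that does not depend on $i$. Under B2 it is the identity.

Now consider activity $j$. By Lemma~\ref{lem:dense}, the functions $(s,y_j)\mapsto y_j(b^s)$, with every $b^s\in\A_j$, have dense span in $C(S_j\times Z_j)$. Their integrals against the law of $(s,r_j(\psi))$ under $p_j(\cdot\mid\chi)$ equal $\beta^{-1}\chi(\Gamma_j(\mathbf b))$. Since $\Gamma_j(\mathbf b)\in\A_j$, this is a continuous function of $r_j(\chi)$. The law is therefore $q_j(\cdot\mid r_j(\chi))$ for a weakly continuous kernel $q_j$.

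Under any activity at most one coordinate is random. Hence $r=(r_1,\dots,r_N)$ carries each $p_i$ to the corresponding kernel of the drifting bandit $(Z_j,q_j,\delta_j)_j$. By induction, the value of any $a\in\A$ in this bandit at $r(\chi)$ is $\chi(a)$. With initial state $r(U)$, the bandit represents $\succeq$.

In any bandit representation, arm $j$ is a Bayesian model with activities $0$ and $j$ that represents $\succeq$ on $\A_j$. Theorem~\ref{thm:eu}, applied to these two activities, gives uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:index}]
(i) Let $c_0,c_1,\dots$ be the successive payoffs of project $A$. By backward induction,
\[
V_{A^\lambda}(z_j)=\max_\tau\E\sum_{t<\tau}\beta^t(c_t-\lambda),
\qquad\text{so}\qquad
\Lambda(A,z_j)=\max_\tau\frac{\E\sum_{t<\tau}\beta^tc_t}{\E\sum_{t<\tau}\beta^t}.
\]
Here $\tau\ge1$ ranges over stopping times that may use the hidden state and do not outlast the project.

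The Gittins theorem concerns finitely many independent Markov arms with bounded rewards, discounted by $\beta\in(0,1)$, of which one is played each period while the others are frozen. It states that always playing an arm with the largest supremum of this ratio over stopping times $\tau\ge1$ is optimal \citep{GJ,Gittins,Mandelbaum}. Take the state of arm $j$ to be $z_j$ together with the remaining project. Let a finished project be absorbing with reward $0$, and add an arm with constant reward $0$ for waiting. Appending zero rewards leaves a positive index unchanged and keeps a nonpositive index nonpositive. The stated rule is therefore a Gittins rule.

(ii) The project $c+\Gamma_j(0)$ has index $c$, so the ranking determines every initial index. A project $c+\Gamma_j(\mathbf b)$ has index zero exactly when $c=-U(\Gamma_j(\mathbf b))$. Hence the ranking determines $U$ on projects. In particular it determines $\beta=U\bigl(\Gamma_j(\ex{1+\Gamma_j(0)})\bigr)$.

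Define $H^j_n$ and $\zeta_n^j$ as in Section~\ref{sec:eu}, using activity $j$ alone. Let $O_n$ be the set of projects on $j$ with depth at most $n+1$. Projects in $O_0$ have constant values. By induction, as in \eqref{eq:universal}, each $A\in O_n$ has value $g^n_A\circ\zeta_n^j$, where $g^n_A\in C(H_n^j)$ depends on the model only through $\beta$. These functions form a convex set, by linearity of the integral, and they include all constants. If they separate points of $H^j_n$, their positive parts have dense span by Lemma~\ref{lem:dense}, and then the functions $g^{n+1}_A$ separate points of $H^j_{n+1}$. So $U$ on projects determines $\zeta_n^j(z_j^0)$ for all $j$ and $n$.

Finally, $\zeta^j_n$ is a fixed continuous function of $\zeta^j_{n+1}$, by induction on $n$. A further induction shows that in a rested bandit the value of any schedule of depth at most $n$ is a fixed continuous function of $(\zeta_n^j(z_j))_j$, given $\beta$. Thus $U$ is determined on all of $\A$.
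\end{proof}

\section{Proofs for Special Cases and Limits}\label{app:special}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
In a model with at most $d$ states, the $d+2$ vectors $V_{a_k}$ are affinely dependent. Two different lotteries over the $a_k$ then have the same value at every state, so they are interchangeable.

Conversely, suppose $X$ contains $d+1$ distinct points. By Lemma~\ref{lem:dense}, the values of schedules at these points span $\R^{d+1}$. Choose $a_1,\dots,a_{d+1}$ with linearly independent value vectors, and let $a_0=0$. Different lotteries over these schedules have different values at some point of $X$, so they are not interchangeable. The stated condition therefore implies $|X|\le d$. It also follows that $X$ has the least possible number of states whenever a finite representation exists.

Let $Z$ be the state space of another representation with $|Z|=|X|<\infty$. Extend the two value maps to linear maps $\Theta_Z:\W\to\R^Z$ and $\Theta_X:\W\to\R^X$. The second is onto by Lemma~\ref{lem:dense}. Every element of $\W$ has the form $t(a-b)$ with $t>0$ and $a,b\in\A$. If it lies in $\ker\Theta_Z$, then $a\approx b$, so it lies in $\ker\Theta_X$. Counting dimensions shows that the kernels coincide and that $\Theta_Z$ is onto. Hence, for each $z\in Z$, the functional $a\mapsto V_a(z)$ respects $\approx$. It is monotone, normalized and commutes with exits, so it belongs to $X$. These functionals are distinct because $\Theta_Z$ is onto. This gives a bijection from $Z$ to $X$ that preserves values and sends $z^0$ to $U$.
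\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:e3}]
Use one strand and the five states $q$ of Section~\ref{sec:special}, and add states $z^0,z_+,z_-$. Waiting leaves the state unchanged. At the three new states a step succeeds for sure. From $z^0$ it leads to $z_+$ or $z_-$ with equal probability. At $z_\pm$, continuation values $\phi(q)$ are aggregated by
\[
\nu_+(\phi)=\tfrac25\bigl(\phi(0)+\phi(1)\bigr)+\tfrac15\phi(\tfrac12),\qquad
\nu_-(\phi)=\tfrac35\bigl(\phi(\tfrac14)+\phi(\tfrac34)\bigr)-\tfrac15\phi(\tfrac12).
\]
Although $\nu_-$ is not monotone, \eqref{eq:rec} still defines values and a preference. For convex $\phi$ we have
\[
2\phi(\tfrac12)\le\phi(\tfrac14)+\phi(\tfrac34)\le\tfrac12\bigl(\phi(0)+\phi(1)\bigr)+\phi(\tfrac12),
\]
and hence $\nu_+(\phi)\ge\nu_-(\phi)\ge\phi(\frac12)$. Values are convex in $q$. By induction, $V_a(z_+)\ge V_a(z_-)$ for every $a$, and safe schedules have nonnegative values at every state. Axioms T, EU, E2 and E4 now follow state by state.

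For E1, put $\sigma_a=V_a(z_+)+V_a(z_-)$, and compare schedules by the coordinates $V_a(q)$ for all $q$, $V_a(z_+)$, $\sigma_a$ and $V_a(z^0)$. The pairs $(\ex e,e)$, $(\ex e,0)$ and $(e+c,e)$ with $c\ge0$ are ordered in all these coordinates. Lotteries and waiting preserve this order. Steps on the strand preserve it because $\nu_+$ and $\nu_++\nu_-$ have nonnegative weights, and because the value at $z^0$ is $\beta/2$ times the $\sigma$ of the continuation. Exits preserve it because $V_a(z_+)\ge V_a(z_-)$ implies $\sigma_{\ex a}=\max\{0,V_a(z_+),\sigma_a\}$. So E1 holds.

A lottery over two opposite optional bets, less a constant, gives a schedule $e$ with $V_e(q)=|q-\frac12|-\frac14$. Let $a=c+\Gamma_1(\ex e)$ and $b=c+\Gamma_1(e)$. Then $a\imp b$, while $V_a(z_-)=V_b(z_-)-\beta/20$. Choose $c$ with $V_a(z_-)<0<V_b(z_-)$. The schedule $[a,\ex b]$ has the same value as $[\ex a,\ex b]$ at $z_+$ and a strictly lower value at $z_-$. Placing the two schedules after a successful first step therefore separates them. So E3 fails, and Theorem~\ref{thm:stop} rules out a representation.
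\end{proof}

\end{document}
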